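\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\uQ}{\overline{\mathsf{Q}}}
\newcommand{\credal}{\mathscr{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Which partial priors admit a uniformly most efficient inferential model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inferential model (IM) reports one plausibility contour, so its regions at different confidence levels are nested. With a single prior, or a vacuous one, nesting costs nothing: one strongly valid IM has the smallest expected region size at every level. We show that this can fail for partial priors. For a normal mean with a bound on the prior second moment, the best 95\% region need not contain the best 90\% region. We then characterize the partial priors for which a uniformly most efficient IM exists in every model. An uncrossing property is sufficient on any parameter space, and is necessary for dominated credal sets. It holds for 2-alternating priors, including possibility measures, where we construct the optimal IM. It also holds for density ratio classes, so the boundary differs from that of Huber--Strassen theory. On a finite space the condition is geometric: each face of the credal set must be, locally, a probability tree in which every split is either fully Bayesian or fully vacuous.
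\end{abstract}

\tableofcontents

\section{Introduction}

\citet{martin1} places Bayesian and frequentist inference at the two ends of a spectrum, indexed by a credal set $\credal$ of priors. At each point of the spectrum he asks for an inferential model (IM) that is \emph{strongly valid}: its plausibility regions must have their nominal coverage on average, under every prior in $\credal$. Many IMs qualify, and he compares several of them by the size of their regions.

An IM is more than a list of confidence regions, however. Its regions are the level sets of one contour, so the choice made at 90\% restricts the choice at 95\%. This restriction is invisible at both ends of the spectrum. At the Bayesian end, the regions of least expected size are level sets of the posterior density. At the frequentist end, they invert Neyman--Pearson tests \citep{pratt}. Both families are nested. In between, the user can trade coverage at one parameter value for coverage at another, and the best trade may change direction with the level. This suggests two questions.
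\begin{enumerate}
\item \emph{For which partial priors is there always one IM that is most efficient at all levels simultaneously?}
\item \emph{When the prior is a possibility measure, what is that IM?}
\end{enumerate}

The closest work on IM efficiency concerns the vacuous prior. \citet{mw} prove asymptotic efficiency. \citet{raner1} introduces a finite-sample risk, observes that optimality at every level implies optimality for that risk, and transfers classical unbiased and equivariant theory. \citet{raner2} optimizes a design-averaged version of the risk for a fixed association. For partial priors, \citet{martin1,martin2} gives strongly valid constructions, but we know of no corresponding optimality theory. Conflicts between nesting and length are familiar for discrete data \citep{blaker}; the conflict studied here persists with continuous data and with randomization.

The nearest mathematical precedent is the theorem of \citet{hs}. They showed that one statistic gives minimax tests between two credal sets at all levels when the sets are 2-alternating, and that this condition is essentially necessary for their problem. One might expect the same boundary here. It turns out that 2-alternation is sufficient but far from necessary.

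After some background in Section~\ref{S:background}, we answer the first question in Section~\ref{S:uncross} by an \emph{uncrossing} property of the upper expectation (Theorem~\ref{thm:uncross}). Section~\ref{S:achieve} answers the second: the optimal IM comes from Martin's validification transform, applied to a Huber--Strassen derivative (Theorem~\ref{thm:explicit}). That section also solves his running example, and shows that a moment bound in the same model admits no optimal IM. Section~\ref{S:trees} classifies all closed convex credal sets on a finite space (Theorem~\ref{thm:tree}). The good ones are exactly those that are built, face by face, by stacking the two ends of the spectrum in a hierarchy. Section~\ref{S:discuss} lists what remains open.

\section{Background}
\label{S:background}

\subsection{Setup and notation}

Data $Y\in\YY$ have distribution $\prob_{Y|\theta}$, with jointly measurable density $p_\theta(y)$ relative to a $\sigma$-finite measure. The parameter lies in a measurable space $\TT$. A \emph{credal set} $\credal$ is a non-empty convex set of probability measures on $\TT$. It is \emph{dominated} if all its members have densities relative to one probability measure. We write $\nu f=\int f\,d\nu$ for a measure $\nu$, and $\uQ f=\sup_{\Q\in\credal}\Q f$. All functions and regions are assumed measurable. Procedures may use an independent uniform variable $U$, which we suppress in the notation.

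We identify an IM with its contour $\pi_y(\theta)\in[0,1]$, whose plausibility regions are $C_\alpha(y)=\{\theta:\pi_y(\theta)>\alpha\}$. The \emph{error function} of a region $C$ is $e(\theta)=\prob_{Y|\theta}\{\theta\notin C(Y)\}$. The IM is \emph{strongly valid} if the error function $e_\alpha$ of $C_\alpha$ satisfies
\[ \uQ e_\alpha\le\alpha,\qquad \alpha\in[0,1]. \]
By Proposition~8 of \citet{martin1}, any ranking function $h_y(\theta)$ gives a strongly valid IM through the \emph{validification}
\begin{equation}
\label{eq:validify}
\pi_y(\vartheta)=\sup_{\Q\in\credal}\int\prob_{Y|\theta}\{h_Y(\theta)\le h_y(\vartheta)\}\,\Q(d\theta).
\end{equation}

\subsection{Efficiency}

Fix a $\sigma$-finite measure $\mu$ on $\TT$, such as length, and a design distribution $\M$ for the data, with density $m$. Typically $\M$ is a member of the model or a mixture of its members. The \emph{size} of a region is the expectation of $\mu\{C(Y)\}$ under $\M$. A \emph{problem} consists of a model, $\M$ and $\mu$, such that ordinary confidence regions of finite size exist at every level $\alpha\in(0,1)$. This is automatic when $\mu$ is finite.

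Let $\sigma(\alpha)$ be the infimum of the sizes of regions with $\uQ e\le\alpha$. Each such region is the $C_\alpha$ of some strongly valid IM: take the contour equal to $1$ on the region and $\alpha$ elsewhere. So $\sigma(\alpha)$ is also the best that strongly valid IMs can do at level $\alpha$.

\begin{defn}
A strongly valid IM is \emph{uniformly most efficient} (UME) if $C_\alpha$ has size $\sigma(\alpha)$ for every $\alpha\in(0,1)$.
\end{defn}

Integrating over $\alpha$ shows that a UME IM also minimizes the expected volume under the contour, which is the concentration risk of \citet{raner2}.

As in Section~4.3 of \citet{martin1}, we do not require the contour to reach $1$. When $\mu$ is Lebesgue measure this makes no difference, since resetting the contour to $1$ at a point estimate preserves validity and changes no size. On a finite space it is a real convention, and it is in force throughout.

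\subsection{Reduction to error functions}

Let $r_y(\theta)=m(y)/p_\theta(y)$, read as $\infty$ when $p_\theta(y)=0$. Define the Neyman--Pearson p-value and the upper quantile function
\begin{align*}
\pi^0_y(\theta)&=\prob_{Y|\theta}\{r_Y(\theta)>r_y(\theta)\}+U\,\prob_{Y|\theta}\{r_Y(\theta)=r_y(\theta)\},\\
k_\theta(s)&=\inf\bigl\{t\ge0:\prob_{Y|\theta}\{r_Y(\theta)>t\}\le s\bigr\},\qquad 0<s<1.
\end{align*}
The function $k_\theta$ is non-increasing and right-continuous. Put $\kappa_s(d\theta)=k_\theta(s)\,\mu(d\theta)$ and, for $e:\TT\to[0,1]$,
\begin{equation}
\label{eq:S}
S(e)=\int\!\!\int_{e(\theta)}^1k_\theta(s)\,ds\,\mu(d\theta)=\int_0^1\kappa_s\{e\le s\}\,ds.
\end{equation}
The inner integral is a continuous, convex, non-increasing function of $e(\theta)$. Call $e$ \emph{$\alpha$-optimal} if it minimizes $S$ subject to $\uQ e\le\alpha$. Part~1 below is the argument of \citet{pratt}.

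\begin{lem}
\label{lem:reduce}
\begin{enumerate}
\item A region with error function $e$ has size at least $S(e)$, and the region $\{\theta:\pi_y^0(\theta)>e(\theta)\}$ attains this bound.
\item A UME IM exists if and only if there are $\alpha$-optimal functions $e_\alpha$, for rational $\alpha\in(0,1)$, with $e_\alpha\le e_\beta$ $\mu$-almost everywhere whenever $\alpha<\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
Under $\prob_{Y|\theta}$, the variable $\pi^0_Y(\theta)$ is uniform and $r_Y(\theta)=k_\theta(\pi^0_Y(\theta))$ almost surely. Also $\pi^0_y(\theta)=0$ where $p_\theta(y)=0$. Hence $\M\{\pi^0_Y(\theta)>t\}=\int_t^1k_\theta(s)\,ds$. By the Neyman--Pearson lemma, no event of $\prob_{Y|\theta}$-probability $1-t$ has smaller $\M$-probability. Integrating over $\theta$ proves Part~1.

It follows that $\sigma(\alpha)=\inf\{S(e):\uQ e\le\alpha\}$. This is finite and convex on $(0,1)$, hence continuous. It also follows that the error functions of a UME IM are as in Part~2. Conversely, given such functions, set them all to zero on the exceptional null set and define
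\[ \pi_y(\theta)=\inf\{\text{rational }\beta\in(0,1):\pi^0_y(\theta)\le e_\beta(\theta)\},\qquad\inf\varnothing=1. \]
For rationals $\beta'<\alpha<\beta$ we have $\{\pi^0\le e_{\beta'}\}\subseteq\{\pi\le\alpha\}\subseteq\{\pi^0\le e_\beta\}$. So $C_\alpha$ has upper error probability at most $\beta$ and size at most $\sigma(\beta')$. Let $\beta,\beta'\to\alpha$.
\end{proof}

The definition of a problem gives $S(\eps)<\infty$ for each constant $\eps>0$. Each $\kappa_s$ is therefore finite, since $(s/2)\kappa_s(\TT)\le S(s/2)$.

\section{Uniform efficiency with partial priors}
\label{S:uncross}

\subsection{Uncrossing}

Two error functions that cross cannot belong to the same IM. Replacing them by their minimum and maximum removes the crossing, but the maximum may exceed its error budget. The following property allows a partial correction instead.

\begin{defn}
An \emph{uncrossing} of bounded functions $(f,g)$ is a pair
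\[ f_w=\tfrac12(f+g-w),\qquad g_w=\tfrac12(f+g+w),\qquad\text{where }0\le w\le|f-g|. \]
The credal set $\credal$ has the \emph{uncrossing property} if, whenever $\uQ f\le\alpha$, $\uQ g\le\beta$ and $\alpha\le\beta$, some uncrossing satisfies $\uQ f_w\le\alpha$ and $\uQ g_w\le\beta$.
\end{defn}

Partial versions of the lattice operations are used in a similar spirit by \citet{quah}, building on \citet{topkis}.

\begin{thm}
\label{thm:uncross}
If $\credal$ has the uncrossing property, then a UME IM exists in every problem. If $\credal$ is dominated, then the converse holds too.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Work in $L^2$ of a finite measure equivalent to $\mu$. Take a minimizing sequence for $S$ under the constraint $\uQ e\le\alpha$. By weak compactness and Mazur's lemma, some sequence of convex combinations of its tails converges almost everywhere. The pointwise $\liminf$ of these combinations satisfies the constraint, by Fatou's lemma for each $\Q$. It is $\alpha$-optimal, by Fatou's lemma for $S$. The same reasoning shows that the equivalence classes of $\alpha$-optimal functions form a closed convex set. Let $e_\alpha$ be an $\alpha$-optimal function in the unique class of least norm.

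For $\alpha<\beta$, uncross $(f,g)=(e_\alpha,e_\beta)$. Both $f_w$ and $g_w$ lie between $f\wedge g$ and $f\vee g$, and their sum is $f+g$. Pointwise convexity gives
\[ S(f_w)+S(g_w)\le S(f)+S(g),\qquad \|f_w\|^2+\|g_w\|^2\le\|f\|^2+\|g\|^2. \]
By the first inequality, $f_w$ and $g_w$ are optimal at their levels. By the second, they have least norm. Thus $f=f_w\le g_w=g$ almost everywhere, and Lemma~\ref{lem:reduce} applies.

\emph{Necessity.} Suppose the property fails for $f,g,\alpha,\beta$. Then $\alpha<\beta$, since otherwise $w=0$ works. After a common affine rescaling, all four take values in $(0,1)$. Consider
\[ \Gamma(w;\nu,\nu')=\nu(f_w-\alpha)+\nu'(g_w-\beta), \]
where $(\nu,\nu')=(t\Q,(1-t)\Q')$ with $t\in[0,1]$ and $\Q,\Q'\in\credal$. These pairs form a convex set. The admissible $w$ form a convex, weak$^*$ compact subset of $L^\infty$ of the dominating measure. The function $\Gamma$ is affine in $w$ and in the pair, and weak$^*$ continuous in $w$. The minimax theorem \citep{fan} therefore gives $\min_w\sup_{\nu,\nu'}\Gamma=\sup_{\nu,\nu'}\min_w\Gamma$. The left side is positive, so some pair has $\min_w\Gamma>0$. Written out, this says
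\begin{equation}
\label{eq:witness}
(\nu+\nu')(f+g)>(\nu-\nu')^+|f-g|+2\alpha\,\nu(\TT)+2\beta\,\nu'(\TT).
\end{equation}

We turn this pair into a problem. Put $L=f\wedge g$, $H=f\vee g$ and $\mu=\nu+\nu'$. Let $\YY=[0,2]$, and let $\M$ be uniform on $[0,1]$. With $L$ and $H$ evaluated at $\theta$, set
\[ p_\theta=1_{[0,L)}+2\cdot1_{[L,(L+H)/2)}+(1-H)\,1_{(1,2]}. \]
Then $k_\theta$ equals $1$, $\frac12$ and $0$ on $(0,L)$, $[L,H)$ and $[H,1)$, respectively. So
\[ S(e)=\tfrac12\,\mu\{(L-e)^++(H-e)^+\}. \]

Suppose a UME IM exists, with error functions $a\le b$ at levels $\alpha<\beta$. Since $S(a)+S(b)\le S(f)+S(g)=\frac12\mu|f-g|$,
\begin{equation}
\label{eq:upper}
S(a)+\nu a+S(b)+\nu'b\le\tfrac12\mu|f-g|+\alpha\,\nu(\TT)+\beta\,\nu'(\TT).
\end{equation}
Clip $a$ and $b$ to the interval $[L,H]$. This does not increase the left side, because $0\le\nu,\nu'\le\mu$. After clipping, $0\le b-a\le|f-g|$ and the left side equals
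\[ \mu H-\tfrac12(\nu-\nu')(b-a)\ \ge\ \mu H-\tfrac12(\nu-\nu')^+|f-g|. \]
Since $2H-|f-g|=f+g$, inequality \eqref{eq:upper} contradicts \eqref{eq:witness}.
\end{proof}

\subsection{Statistical implications}

Call $\credal$ \emph{2-alternating} if
\[ \uQ(A\cup B)+\uQ(A\cap B)\le\uQ(A)+\uQ(B) \]
for all events, and $\uQ f=\int_0^\infty\uQ\{f>s\}\,ds$ for bounded $f\ge0$. Standard examples are possibility measures, contamination classes and total variation neighborhoods.

\begin{cor}
\label{cor:classes}
The following credal sets have the uncrossing property, and hence a UME IM in every problem.
\begin{enumerate}
\item Every 2-alternating credal set.
\item Every dominated credal set whose cone $\{t\Q:t\ge0,\ \Q\in\credal\}$ is closed under the maximum and minimum of two measures.
\item Every hierarchical set $\{\sum_j\Q_0(j)\Q_j:\Q_0\in\credal_0,\ \Q_j\in\credal_j\}$ whose components have the uncrossing property. Here $\credal_1,\dots,\credal_K$ live on the cells of a finite partition, and $\credal_0$ lives on $\{1,\dots,K\}$.
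\end{enumerate}
\end{cor}

\begin{proof}
For Part~1, integrating over level sets gives $\uQ(f\wedge g)+\uQ(f\vee g)\le\alpha+\beta$. Take $w=t|f-g|$. The convex function $t\mapsto\uQ f_w+\uQ g_w$ is at most $\alpha+\beta$ at $t=0$ and $t=1$, hence on $[0,1]$. At $t=0$ we have $\uQ g_w\le\beta$, so we are done unless $\uQ f_w>\alpha$ there. In that case, since $\uQ f_w\le\alpha$ at $t=1$, some $t$ has $\uQ f_w=\alpha$. For this $t$, $\uQ g_w\le\beta$.

For Part~2, it is enough to rule out \eqref{eq:witness}. Put $\tilde f=f-\alpha$ and $\tilde g=g-\beta$, which have non-positive integrals against every measure in the cone. We have $f-g\le\tilde f-\tilde g$, and $(\nu'-\nu)^+=(\nu\vee\nu')-\nu=\nu'-(\nu\wedge\nu')$. Hence $(\nu'-\nu)^+(f-g)\le-\nu\tilde f-\nu'\tilde g$. Therefore
\begin{align*}
(\nu+\nu')(f+g)-2\alpha\,\nu(\TT)-2\beta\,\nu'(\TT)&=2\nu\tilde f+2\nu'\tilde g+(\nu-\nu')(g-f)\\
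&\le\nu\tilde f+\nu'\tilde g+(\nu-\nu')^+|f-g|\\
&\le(\nu-\nu')^+|f-g|.
\end{align*}

For Part~3, let $a_j=\uQ_jf$ and $b_j=\uQ_jg$, so that $\uQ f=\uQ_0a$ and $\uQ g=\uQ_0b$. Uncross $(a,b)$ relative to $\credal_0$ to get $a'\le b'$. Each $(a_j',b_j')$ is a mixture of $(a_j,b_j)$ and $(b_j,a_j)$. On cell $j$, the same mixture of $(f,g)$ and $(g,f)$ has upper expectations at most $a_j'$ and $b_j'$. Uncross it relative to $\credal_j$. Together, these pieces form the required uncrossing of $(f,g)$.
\end{proof}

Part~2 covers any class of prior densities $\xi$ defined by odds constraints of the form $\xi(\theta)\le c(\theta,\theta')\,\xi(\theta')$. Examples are the density ratio classes of \citet{dh}, densities whose logarithm has a given Lipschitz bound, and unimodal densities with a known mode. Such classes need not be 2-alternating. On four points, the constraints $\xi_1=\xi_2$ and $\xi_3=\xi_4$ give
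\[ \uQ\{1,3,4\}+\uQ\{1\}=\tfrac32>1=\uQ\{1,3\}+\uQ\{1,4\}. \]

\section{Achieving uniform efficiency}
\label{S:achieve}

\subsection{The optimal validification}

For 2-alternating priors we can say which ranking should be put into \eqref{eq:validify}. The function $\Lambda(s,\cdot)$ below is a derivative of $\kappa_s$ with respect to the capacity $\uQ$. Its construction for fixed $s$ follows \citet{hs}.

\begin{thm}
\label{thm:explicit}
Let $\credal$ be 2-alternating.
\begin{enumerate}
\item There is a measurable $\Lambda:(0,1)\times\TT\to[0,\infty]$, non-increasing and right-continuous in $s$, such that $\{\theta:\Lambda(s,\theta)>\lambda\}$ minimizes
\[ A\mapsto\kappa_s(A^c)+\lambda\,\uQ(A)\qquad\text{for all $s\in(0,1)$ and $\lambda>0$.} \]
\item Given any such $\Lambda$, put $\Lambda(0,\cdot)=\infty$, $\Lambda(1,\cdot)=0$ and
\[ h_y(\theta)=1/\Lambda\bigl(\pi^0_y(\theta),\theta\bigr). \]
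If, for each $\theta$, $h_Y(\theta)$ has no atoms in $(0,\infty)$ under $\prob_{Y|\theta}$, then the validification of $h$ is UME.
\end{enumerate}
\end{thm}

\begin{proof}
For a finite measure $\kappa$, let $J_\kappa(A)=\kappa(A^c)+\uQ(A)$. This set function is submodular and is continuous along increasing sequences. Along a decreasing sequence, its value at the limit is at most the limit of its values. Choose $A_n$ within $2^{-n}$ of the infimum. By submodularity, $\bigcap_{n\ge j}A_n$ is within $2^{1-j}$ of the infimum, so $\liminf A_n$ is a minimizer. Next, if $\kappa\ge\kappa'$, then
\[ J_\kappa(A\cup A')+J_{\kappa'}(A\cap A')\le J_\kappa(A)+J_{\kappa'}(A'). \]
So the union of a minimizer of $J_\kappa$ and a minimizer of $J_{\kappa'}$ minimizes $J_\kappa$.

For rational $(s,\lambda)$, choose a minimizer $B_{s,\lambda}$ of $J_{\kappa_s/\lambda}$. Replace it by the union of those chosen for all rational $s'\ge s$ and $\lambda'\ge\lambda$. It remains a minimizer, and it now decreases in both indices. Define
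\[ \Lambda(s,\theta)=\sup\{\lambda':\theta\in B_{s',\lambda'}\text{ for some }s'>s\},\qquad\sup\varnothing=0. \]
The set $\{\Lambda(s,\cdot)>\lambda\}$ is the increasing union of the $B_{s_n,\lambda_n}$, for rationals decreasing strictly to $s$ and $\lambda$. Since $\kappa_{s_n}/\lambda_n\to\kappa_s/\lambda$ in total variation, this union minimizes $J_{\kappa_s/\lambda}$. That proves Part~1.

For Part~2, let $e^\lambda(\theta)=\prob_{Y|\theta}\{h_Y(\theta)<1/\lambda\}$ and $a(\lambda)=\uQ e^\lambda$. Because $\pi^0_Y(\theta)$ is uniform, $\{e^\lambda>s\}=\{\Lambda(s,\cdot)>\lambda\}$. By \eqref{eq:S},
\[ S(e)+\lambda\,\uQ e=\int_0^1\bigl[\kappa_s\{e\le s\}+\lambda\,\uQ\{e>s\}\bigr]\,ds, \]
and $e^\lambda$ minimizes the integrand for each $s$. Hence $e^\lambda$ minimizes the left side and is $a(\lambda)$-optimal. Comparison with a constant $\eps\in(0,1]$ gives
\[ S(e^\lambda)+\lambda a(\lambda)\le S(\eps)+\lambda\eps. \]
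It follows that $a(\lambda)\to0$ as $\lambda\to\infty$, and that $S(e^\lambda)\le\lambda$.

The non-increasing function $a$ is right-continuous by monotone convergence. As $\lambda'\uparrow\lambda$, the absence of atoms gives $e^{\lambda'}\downarrow e^\lambda$, so
\[ 0\le\lambda'\{a(\lambda')-a(\lambda)\}\le S(e^\lambda)-S(e^{\lambda'})\to0. \]
Thus $a$ is continuous.

Let $\pi$ be the validification, which is strongly valid. If $h_y(\theta)<1/\lambda$, then $\pi_y(\theta)\le a(\lambda)$. So whenever $a(\lambda)\le\alpha$, the region $C_\alpha$ is contained in
\[ \{h\ge1/\lambda\}=\{\pi^0\ge e^\lambda,\ \pi^0>0\}. \]
This region has size $S(e^\lambda)$, because $\pi_Y^0(\theta)$ has no atoms in $(0,1]$ under $\M$. For a given $\alpha$, either $a(\lambda)=\alpha$ for some $\lambda$, and then $C_\alpha$ is optimal, or $a(\lambda)<\alpha$ for all $\lambda$, and then $C_\alpha$ has size zero.
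\end{proof}

For the vacuous prior, $\Lambda(s,\theta)=\kappa_s(\TT)$, which gives Pratt's regions. For one prior with $\mu$-density $\xi$ and marginal $\M$, we get $\Lambda(s,\theta)=k_\theta(s)/\xi(\theta)$, and $h$ is the posterior density.

Both partial priors used in the examples of \citet{martin1} are possibility measures with finitely many levels. Suppose the prior contour equals $q_j$ on $T_j$, where $T_0,\dots,T_K$ partition $\TT$ and $1=q_0>\dots>q_K>q_{K+1}=0$. Then one may take
\begin{equation}
\label{eq:isotonic}
\Lambda(s,\theta)=\max_{0\le i\le j}\ \min_{j\le l\le K}\ \frac{\kappa_s(T_i\cup\dots\cup T_l)}{q_i-q_{l+1}},\qquad\theta\in T_j.
\end{equation}
To see this, note that it suffices to minimize over the sets $\bigcup_{j\ge i}T_j$, $0\le i\le K+1$, whose costs are $\sum_{j<i}\kappa_s(T_j)+\lambda q_i$. The right side of \eqref{eq:isotonic} exceeds $\lambda$ exactly when the largest minimizing index is at most $j$. This is the max--min formula of isotonic regression \citep{bbbb}.

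\subsection{Example}

Let $Y\sim\mathsf N(\theta,1)$, let $\mu$ be length, and let $\M=\mathsf N(0,1)$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(1-s)$. For $\theta\ne0$,
\[ \pi^0_y(\theta)=\Phi\{(y-\theta)\operatorname{sign}\theta\},\qquad k_\theta(s)=\exp(z|\theta|-\theta^2/2). \]
Suppose the prior probability of $[-b,b]$ is known to be at least $1-q_1$. Then \eqref{eq:isotonic} becomes
\[ \Lambda(s,\theta)=\frac{2}{\varphi(z)}\times
\begin{cases}
\min\bigl[\Phi(z),\ \{\Phi(z)-\Phi(z-b)\}/(1-q_1)\bigr],&|\theta|\le b,\\[2pt]
\max\bigl[\Phi(z),\ \Phi(z-b)/q_1\bigr],&|\theta|>b.
\end{cases} \]
This is strictly decreasing in $s$, so Theorem~\ref{thm:explicit} applies. The optimal region at level $\alpha=s$ makes use of the prior exactly when $\Phi(z-b)>q_1\Phi(z)$.

After centering and scaling, the running example of \citet[Section~5.2]{martin1} has $b=\sqrt{10}/2$ and $q_1=0.1$. The optimal 95\% region has error probability about $0.028$ inside the expert's interval and $0.25$ outside it. On the original scale, its expected length at the center is about $0.91$. The best prior-free region has expected length $1.05$ there, and the z-interval has $1.24$.

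\subsection{Example, continued}

Keep the same problem, but let the expert bound a moment instead:
\[ \credal_\tau=\Bigl\{\Q:\int\theta^2\,\Q(d\theta)\le\tau\Bigr\},\qquad\tau>0. \]
Average coverage over moment classes is also the criterion for the robust empirical Bayes intervals of \citet{akp}. The second moment of $\kappa_s/\kappa_s(\RR)$ is
\[ \tau(s)=1+z^2+z\varphi(z)/\Phi(z), \]
which tends to $\infty$ as $s\to0$ and to $0$ as $s\to1$.

\begin{prop}
If $\alpha<\beta$ and $\tau(\beta)\le\tau<\tau(\alpha)$, then no IM that is strongly valid relative to $\credal_\tau$ is optimal at both levels. In particular, there is no UME IM for any $\tau>0$.
\end{prop}

\begin{proof}
Suppose $e_\alpha\le e_\beta$ are both optimal. Since $\kappa_\beta/\kappa_\beta(\RR)\in\credal_\tau$, convexity gives
\[ S(e_\beta)\ge S(\beta)-\kappa_\beta(e_\beta-\beta)\ge S(\beta). \]
The first inequality is strict unless $e_\beta=\beta$ almost everywhere. The constant $\beta$ is feasible, so $e_\beta=\beta$ almost everywhere.

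Now take the least concave majorant of $x\mapsto\max\{e_\alpha(\sqrt x),e_\alpha(-\sqrt x)\}$ on $[0,\infty)$. Its value at $\tau$ is a supremum of expectations of $e_\alpha$ under finitely supported members of $\credal_\tau$, so it is at most $\alpha$. Being concave and non-negative, the majorant is non-decreasing. A supporting line at $\tau$ therefore gives
\[ e_\alpha(\theta)\le f_t(\theta):=\min\{1,\alpha+t(\theta^2-\tau)\} \]
for some $t\in[0,\alpha/\tau]$. Every such $f_t$ is feasible at level $\alpha$. Since $k_\theta>0$, optimality forces $e_\alpha=f_t$ almost everywhere. Then $e_\alpha\le\beta<1$ forces $t=0$. But, by dominated convergence, the right derivative of $S(f_t)$ at zero is $-\kappa_\alpha(\RR)\{\tau(\alpha)-\tau\}<0$. So $f_0$ is not optimal, a contradiction.
\end{proof}

Since $\tau(0.10)\approx2.89$ and $\tau(0.05)\approx3.88$, the bound $\tau=3$ puts the 90\% and 95\% levels in conflict.

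\section{The structure of the good partial priors}
\label{S:trees}

\subsection{Definitions}

From now on $\TT=\{1,\dots,n\}$ with $n\ge2$. We assume that $\credal$ is closed and contains a \emph{positive} prior, meaning one that charges every point. This only discards points that every prior rules out.

\begin{defn}
Take a rooted binary tree whose leaves are the points of $\TT$. Label each internal node as \emph{Bayesian} or \emph{vacuous}, and attach odds $c\in(0,\infty)$ to each Bayesian node. The corresponding \emph{tree model} is the set of priors $\R$ such that $\R(A)=c\,\R(B)$ at each Bayesian node, where $A$ and $B$ are the sets of leaves on its two branches.
\end{defn}

The dimension of a tree model is its number of vacuous nodes. The two ends of Martin's spectrum are the tree models in which all labels agree.

For a positive $\Q\in\credal$, let $N(\Q)=\{f:\Q f=\uQ f\}$. This is a convex cone containing the constants, and its linear span is $V(\Q)=N(\Q)-N(\Q)$. The \emph{flat} of $\credal$ at $\Q$ is
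\[ F(\Q)=\{\text{priors }\R:\R v=\Q v\text{ for all }v\in V(\Q)\}. \]
If $\credal$ is a polytope, then $F(\Q)$ is the affine hull of the smallest face containing $\Q$, intersected with the probability simplex.

\subsection{Recognizing a tree model}

A non-zero vector in a subspace $V\subseteq\RR^n$ is \emph{elementary} if its support is minimal. Any vector of $V$ supported within that support is then a multiple of it. We use the following fact \citep{rock}: every $v\in V$ is a sum of elementary vectors, each of which has the sign of $v$ in all its non-zero coordinates.

The next lemma is a version of the classical characterization of series--parallel networks, by fixed current directions \citep{duffin} or by the beta invariant \citep{bryl}. We give a direct proof in the form needed here.

\begin{lem}
\label{lem:tree}
Let $V$ be a subspace containing the constants, let $\Q$ be positive, and let $F$ be the set of priors that agree with $\Q$ on $V$. The following are equivalent.
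\begin{enumerate}
\item[(i)] $F$ is a tree model.
\item[(ii)] Every elementary $v\in V$ with $\Q v>0$ is non-negative.
\item[(iii)] For every $v\in V$ with $\Q v=1$, there is $u\in V$ with $\Q u=1$ and $0\le u\le v^+$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{(ii) and (iii) are equivalent.} Under (ii), decompose $v$ as above and add up the non-negative terms. Their sum is at most $v^+$. Its mean is at least $1$, since the remaining terms have non-positive means. Rescaling gives $u$. Conversely, if $v$ in (iii) is elementary, then $u$ is a multiple of $v$, so $v=u\ge0$.

\emph{Merging two points.} Call a pair $\{i,j\}$ \emph{tied} if $v_i=v_j$ for all $v\in V$, and \emph{balanced} if $1_{\{i\}}/\Q_i-1_{\{j\}}/\Q_j\in V$. In either case, replacing $v_i$ and $v_j$ by their $\Q$-weighted average maps $v\in V$ to some $\bar v\in V$. Regard these vectors as a subspace $\bar V$ on $n-1$ points, with associated set of priors $\bar F$. For a tied pair, $F$ consists of the priors whose merged version lies in $\bar F$. For a balanced pair, it consists of those that also satisfy $\R_i/\Q_i=\R_j/\Q_j$. So $F$ arises from $\bar F$ by splitting a point, at a vacuous or a Bayesian node respectively.

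Property (iii) holds for $V$ if and only if it holds for $\bar V$. This is immediate for a tied pair. For a balanced pair, averaging $u$ passes it from $V$ to $\bar V$. In the other direction, take $0\le\bar u\le(\bar v)^+$. On the pair, $\bar u$ is at most the average of $v^+$. So we may replace it there by $tv^+$, with $t\in[0,1]$ chosen to preserve the average. The result lies in $V$ because the pair is balanced.

\emph{(i) implies (iii).} Since $\Q$ is positive, $V$ is exactly the space of functions whose expectation is constant on $F$. Two sibling leaves are therefore tied or balanced, according to their parent's label. Merging them prunes the tree, and induction applies, starting from the trivial case of one point.

\emph{(iii) implies (i).} By the same induction, it suffices to find a tied or balanced pair. Suppose no pair is tied. The polytope
\[ \mathcal P=\{v\in V:v\ge0,\ \Q v=1\} \]
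contains the constant $1$ and spans $V$. It is not a single point, so it has edges. We claim that the endpoints of each edge $[a,b]$ satisfy
\begin{equation}
\label{eq:edge}
a_i=b_i\quad\text{or}\quad a_ib_i=0,\qquad\text{for every }i.
\end{equation}
The line through the edge consists of the $v\in V$ with $\Q v=1$ that vanish on the common zeros of $a$ and $b$. If $a_i\ne b_i$, exactly one point $v$ of this line has $v_i=0$. The vector $u\in\mathcal P$ given by (iii) lies on the line and has $u_i=0$, so $v=u\in[a,b]$. This proves \eqref{eq:edge}.

Choose an edge minimizing $\Q|a-b|$, and let $I=\{i:b_i>0=a_i\}$. By \eqref{eq:edge}, $\Q|a-b|=2\Q(b1_I)$. Suppose $I$ contains two points $i,j$. The functional $v\mapsto v_i/b_i-v_j/b_j$ is non-zero on $V$; otherwise $v=1$ would give $b_i=b_j$, and the pair would be tied. The functional vanishes at $b$, and $b$ and its neighboring vertices span $V$. So it is non-zero at some neighbor $c$. By \eqref{eq:edge}, after exchanging $i$ and $j$ if necessary, $c_i=0$ and $c_j=b_j$.

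Apply (iii) to $a+c-b$, obtaining $u\in\mathcal P$ with $u\le(a+c-b)^+\le a+c$. Then $x=a+c-u$ lies in $\mathcal P$, and $x\ne b$ because $x_i=0$. Write $x-b$ as a combination, with positive coefficients, of vectors $c'-b$ for neighbors $c'$ of $b$.

Consider any $l\notin I\setminus\{j\}$ with $b_l>0$. Either $a_l=b_l$ or $c_l=b_l$, so $(a+c-b)_l\ge0$ and hence $x_l\ge b_l$. But \eqref{eq:edge} gives $c'_l\le b_l$ for every neighbor. Thus $c'_l=b_l$ for every $c'$ in the combination. Each such $c'$ therefore satisfies
\[ \Q|c'-b|\le2\Q(b1_{I\setminus\{j\}})<\Q|a-b|, \]
contrary to the choice of edge.

So $I$ is a single point, and the same is true with $a$ and $b$ exchanged. Then $a-b\in V$ has mean zero and is supported on two points, which form a balanced pair.
\end{proof}

\subsection{Characterization}

\begin{thm}
\label{thm:tree}
The following are equivalent.
\begin{enumerate}
\item[(a)] A UME IM exists in every problem.
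\item[(b)] A UME IM exists whenever $\YY$ is finite, all $p_\theta(y)$ are positive, $\mu$ is counting measure, and $\M=n^{-1}\sum_\theta\prob_{Y|\theta}$.
\item[(c)] The flat $F(\Q)$ is a tree model for every positive $\Q\in\credal$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (a) implies (b).

\emph{(b) implies (c).} Let $v\in V(\Q)$ be elementary with $\Q v>0$. By Lemma~\ref{lem:tree}, we must show that $v\ge0$. Write $v=g-f$ with $f,g\in N(\Q)$. Choose $\lambda$ with $\lambda\Q_i>1$ for all $i$. By adding a constant to $f$ and $g$ and rescaling all three vectors, we may take $f$ and $g$ positive and as small as we like. Put $L=f\wedge g$ and $H=f\vee g$.

For each $i$, create sample points $y_i$ and $y_i'$ with
\[ p_i(y_i)=L_i,\quad m(y_i)=2\lambda\Q_iL_i,\qquad p_i(y_i')=H_i-L_i,\quad m(y_i')=\lambda\Q_i(H_i-L_i), \]
omitting $y_i'$ if $H_i=L_i$. At these points, give each $j\ne i$ the mass $p_j=(nm-p_i)/(n-1)$, which exceeds $m$. Put the remaining mass of each distribution on one more point $y_*$. Then $m=n^{-1}\sum_jp_j$. If $f$ and $g$ are small enough, all the masses at $y_*$ are close to $1$, and $m(y_*)/p_i(y_*)<\lambda\Q_i$ for all $i$.

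In this problem, $k_i(s)$ exceeds $\lambda\Q_i$ for $s<L_i$, equals it on $[L_i,H_i)$, and is smaller afterwards. So the minimizers of $S(e)+\lambda\Q e$ are exactly the $e$ with $L\le e\le H$. Let $\alpha=\Q f=\uQ f$. It follows that $f$ is $\alpha$-optimal, and that every $\alpha$-optimal $e$ satisfies $L\le e\le H$ and $\Q e=\uQ e=\alpha$. Then $e-f$ lies in $V(\Q)$ and is supported within the support of $v$, so it is a multiple of $v$. Its mean is zero, so $e=f$.

Likewise, $g$ is the only optimal function at level $\Q g>\alpha$. The existence of a UME IM now forces $f\le g$, that is, $v\ge0$.

\emph{(c) implies (a).} There are three steps.

\emph{Step 1: there are only countably many flats.} This is clear for a polytope. In general, let $E$ be the affine hull of $\credal$, let $\mathsf O$ be a relative interior point, and let $\gamma$ be the gauge of $\credal$ about $\mathsf O$ in $E$. Relative interior points all have the same flat. If $\gamma$ is differentiable at a positive boundary point $\Q$, its affine tangent $\ell$ satisfies $\ell(\mathsf O)=0$, $\ell(\Q)=1$ and $\ell\le\gamma$. In that case $F(\Q)$ is the set of priors in $E$ with $\ell=1$, and it determines $\ell$.

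We claim that only finitely many such $\ell$ occur near a given positive boundary point $\Q^*$. Otherwise there are points $\Q^j\to\Q^*$ with distinct tangents $\ell_j$. Passing to a subsequence, their flats have the same labeled tree and differ only in the odds. The function $\ell_j-\ell_{j+1}$ is non-negative at $\Q^j$ and non-positive at $\Q^{j+1}$, so it vanishes at some $\R^j$ between them. The tangents are uniformly Lipschitz, so $\ell_j(\R^j)\to1$. The point
\[ \mathsf O+(\R^j-\mathsf O)/\ell_j(\R^j) \]
thus tends to $\Q^*$. For large $j$ it is positive and lies in both flats. A positive member of a tree model determines all its odds, so the two flats coincide. This contradiction proves the claim.

The gauge is homogeneous about $\mathsf O$ and differentiable on a dense set. Near $\Q^*$ it is therefore the maximum of finitely many affine functions. So $\credal$ agrees with a polyhedron near $\Q^*$ and has finitely many flats there. Countably many such neighborhoods cover the positive boundary points.

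\emph{Step 2: a smoothed problem has monotone solutions.} Write $S(e)=\sum_iS_i(e_i)$, and extend $S_i$ by zero to $[1,\infty)$. For $\eta>0$, put
\[ S^\eta(e)=\sum_i\Bigl\{\frac1\eta\int_{e_i}^{e_i+\eta}S_i(t)\,dt-\eta\sqrt{e_i}\Bigr\},\qquad e\ge0. \]
Each summand is strictly convex, with a continuous negative derivative on $(0,\infty)$ that tends to $-\infty$ at zero. The set $\mathcal K=\{e\ge0:\uQ e\le1\}$ is compact, because $\credal$ contains a positive prior. So $S^\eta$ has a unique minimizer $e(\alpha)$ on $\alpha\mathcal K$, and it is continuous in $\alpha>0$. All its coordinates are positive; otherwise a small move towards the constant $\alpha$ would decrease $S^\eta$. The Lagrange conditions give $\lambda>0$ and $\Q\in\credal$ with
\[ -\nabla S^\eta(e(\alpha))=\lambda\Q,\qquad\Q e(\alpha)=\uQ e(\alpha)=\alpha. \]
In particular $\Q$ is positive and $e(\alpha)\in V(\Q)$. This assigns a flat to each level.

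Suppose levels $\alpha<\beta$ have the same flat. Their priors $\Q$ and $\Q'$ then have the same space $V$ and agree on it. The vector $d=e(\beta)-e(\alpha)\in V$ has $\Q d=\beta-\alpha>0$. By Lemma~\ref{lem:tree}, there is $u\in V$ with $0\le u\le d^+$ and $\Q u=\Q d$. Put $x=d-u$. Since $\Q x=\Q'x=0$,
\[ \sum_i\bigl\{\partial_iS^\eta(e(\beta))-\partial_iS^\eta(e(\alpha))\bigr\}\,x_i=0. \]
Whenever $x_i\ne0$, it has the sign of $d_i$, so the corresponding term is positive by strict convexity. Hence $x=0$ and $d\ge0$. (Sign arguments of this kind are standard for network flows; see \citealp{gv}.)

Now take arbitrary $\alpha<\beta$, and suppose $e_i(\alpha)>e_i(\beta)$. For each $c$ between these values, let $t(c)$ be the first level in $[\alpha,\beta]$ at which $e_i=c$. By continuity, $t$ is strictly decreasing. By Step~1, two of these uncountably many levels have the same flat. This contradicts the previous paragraph, so $e(\alpha)$ is non-decreasing in $\alpha$.

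\emph{Step 3: remove the smoothing.} As $\eta\to0$, $S^\eta\to S$ uniformly on compact sets. Along a subsequence, $e(\alpha)$ converges for every rational $\alpha\in(0,1)$. The limits minimize $S$ on $\alpha\mathcal K$ and are non-decreasing in $\alpha$. Truncating them at $1$ preserves both properties, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Implications for elicitation}

The theorem sorts out some common forms of prior information.

\begin{cor}
\begin{enumerate}
\item Let $\credal=\{\Q:\Q f\le0\}$, where $f$ takes both signs. A UME IM exists in every problem if and only if $f$ has just one positive value and one negative value. Equivalently, the constraint is a bound on a conditional probability.
\item Let $\credal$ be the segment joining distinct positive priors $\Q$ and $\Q'$. A UME IM exists in every problem if and only if the ratios $\Q'_i/\Q_i$ take just one value above $1$ and one value below $1$.
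\item Let $n\ge3$, and let $\credal$ be a Kullback--Leibler ball of positive radius that contains only positive priors. Then some problem has no UME IM.
\end{enumerate}
\end{cor}

\begin{proof}
In Part~1, the flats are the whole simplex and $\{\R:\R f=0\}$. A tree model of codimension one has exactly one Bayesian node. So it has the form $\{\R(A)=c\,\R(B)\}$ with $A$ and $B$ disjoint and non-empty, and every set of that form is a tree model.

In Part~2, the flats are the two endpoints, which are tree models, and the line through them. A one-dimensional tree model has exactly one vacuous node. Moving along it rescales the masses on each of that node's two branches and leaves the others fixed. Every line of that form is a tree model.

In Part~3, the ball is strictly convex and has dimension at least two. It is therefore not locally polyhedral, which Step~1 above shows to be necessary.
\end{proof}

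For instance, two experts with priors $(\frac13,\frac13,\frac13)$ and $(\frac12,\frac3{10},\frac15)$ each have a UME IM in every problem. An analyst who wants validity relative to both does not.

\section{Conclusion}
\label{S:discuss}

Whether a partial prior has a most efficient IM depends on the form of the information. Possibility measures, bounds on odds, and hierarchies built from these always have one, so a single contour loses nothing against regions optimized separately at each level. Moment bounds, divergence balls and pooled expert opinions can fail. In those cases the analyst has to decide which confidence levels matter most.

Three questions are left open.
\begin{itemize}
\item The converse in Theorem~\ref{thm:uncross} uses domination, and Theorem~\ref{thm:tree} uses finiteness. What replaces the trees on a general space?
\item On a finite space, requiring the contour to reach $1$ couples the tests of different parameter values. We do not know how this changes the classification.
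\item We have treated strong validity for the full parameter. Regions for a feature of the parameter, and the weaker assertion-wise validity of \citet{martin1}, do not reduce to Lemma~\ref{lem:reduce} and may behave differently.
\end{itemize}

\begin{thebibliography}{99}

\bibitem[Armstrong et~al.(2022)]{akp}
Armstrong, T.~B., Koles\'ar, M., and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica}, 90:2567--2602.

\bibitem[Barlow et~al.(1972)]{bbbb}
Barlow, R.~E., Bartholomew, D.~J., Bremner, J.~M., and Brunk, H.~D. (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.

\bibitem[Blaker(2000)]{blaker}
Blaker, H. (2000). Confidence curves and improved exact confidence intervals for discrete distributions. \emph{Canad. J. Statist.}, 28:783--798.

\bibitem[Brylawski(1971)]{bryl}
Brylawski, T.~H. (1971). A combinatorial model for series-parallel networks. \emph{Trans. Amer. Math. Soc.}, 154:1--22.

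\bibitem[DeRobertis and Hartigan(1981)]{dh}
DeRobertis, L. and Hartigan, J.~A. (1981). Bayesian inference using intervals of measures. \emph{Ann. Statist.}, 9:235--244.

\bibitem[Duffin(1965)]{duffin}
Duffin, R.~J. (1965). Topology of series-parallel networks. \emph{J. Math. Anal. Appl.}, 10:303--318.

\bibitem[Fan(1953)]{fan}
Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 39:42--47.

\bibitem[Granot and Veinott(1985)]{gv}
Granot, F. and Veinott, A.~F. (1985). Substitutes, complements and ripples in network flows. \emph{Math. Oper. Res.}, 10:471--497.

\bibitem[Huber and Strassen(1973)]{hs}
Huber, P.~J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.}, 1:251--263.

\bibitem[Martin(2022a)]{martin1}
Martin, R. (2022a). Valid and efficient imprecise-probabilistic inference with partial priors, I. First results. arXiv:2203.06703.

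\bibitem[Martin(2022b)]{martin2}
Martin, R. (2022b). Valid and efficient imprecise-probabilistic inference with partial priors, II. General framework. arXiv:2211.14567.

\bibitem[Martin and Williams(2025)]{mw}
Martin, R. and Williams, J.~P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein--von Mises theorem. \emph{Internat. J. Approx. Reason.}

\bibitem[Pratt(1961)]{pratt}
Pratt, J.~W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.}, 56:549--567.

\bibitem[Quah(2007)]{quah}
Quah, J.~K.-H. (2007). The comparative statics of constrained optimization problems. \emph{Econometrica}, 75:401--431.

\bibitem[Raner(2026a)]{raner1}
Raner, M. (2026a). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. arXiv:2606.30229.

\bibitem[Raner(2026b)]{raner2}
Raner, M. (2026b). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

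\bibitem[Rockafellar(1969)]{rock}
Rockafellar, R.~T. (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press.

\bibitem[Topkis(1978)]{topkis}
Topkis, D.~M. (1978). Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26:305--321.

\end{thebibliography}
\end{document}
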